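# Optimal Likelihood-Free Temperature Sampling for One Output and for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that provides only samples from a discrete distribution $P$ can still be sampled exactly at temperature $T\in(0,1)$. We determine the expected number of calls this requires, up to an absolute constant, for every $P$ and every real $T\in(0,1)$. A single algorithm attains the optimum without knowing $P$. The cost is the sum of a collision term and a waiting term, and the latter is proportional to $\lceil 1/T\rceil-1/T$. We then show that independent outputs can share their waiting time. Whenever the cost is finite, the optimal amortized cost is the collision term alone, again up to an absolute constant. For fixed non-integer $1/T$, the worst-case cost of $m$ exact outputs on $k$ symbols is $\Theta_T(mk^{1-T}+km^T)$.

## 1 Introduction

Temperature is usually controlled by rescaling logits, which implicit generative models do not provide. For their continuous autoregressive language model, Shao et al. (2025) proved that black-box samples suffice. Write $\beta=1/T$ and $Z_\beta=\sum_xP(x)^\beta$. Their rejection algorithm returns $x$ with probability exactly $P(x)^\beta/Z_\beta$, using an expected

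$$\frac{\lfloor\beta\rfloor+\mathbb I(\beta\notin\mathbb Z)\,Z_{\beta-1}}{Z_\beta}$$

calls. For integer $\beta$, Yan et al. (2026) reduced this to $O_\beta(1/\|P\|_\beta)$, which is optimal up to a factor depending on $\beta$. For their sampler that factor grows at least exponentially. They list the optimal dependence on $\beta$, fractional powers, and sharing samples between outputs as open problems.

This work addresses the three problems together:

- **Optimal Cost at Every Input and Temperature (Section 2):** We give an exact sampler that no exact sampler beats by more than an absolute factor, on any input and at any real $\beta>1$. This includes $\beta\to\infty$ and $\beta$ arbitrarily close to an integer.
- **Optimal Cost of Many Outputs (Section 3):** We determine the amortized cost on every input, and the worst-case cost for every number of outputs. For example, at $T=0.8$ on $k$ equally likely symbols, one output costs $\Theta(k)$ calls, while the amortized cost is $\Theta(k^{1/5})$.

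## 2 Likelihood-Free Sampling of One Output

### 2.1 Setting

Let $P=(p_x)$ be an unknown distribution on a countable set $\mathcal X$ with $|\mathcal X|\ge2$, and let $q_x=p_x^\beta/Z_\beta$. An *exact $m$-sampler* is a randomized algorithm that, for every $P$, stops almost surely and returns $m$ independent samples from $q$. Its cost $N_{\rm total}$ is the number of draws from $P$. Other computation is free.

Let $*$ denote a most likely symbol. With sums taken over the support, put

$$n=\lceil\beta\rceil,\qquad \theta=n-\beta,\qquad \rho=Z_\beta^{1/\beta},\qquad \mu=Z_{\beta-1}/Z_\beta,$$

$$\delta=1-\min(q_*,1-q_*)^{1/\beta},\qquad \Lambda=\frac{\beta}{\rho\delta}.$$

Since $1\ge\delta\ge1-2^{-1/\beta}\ge1/(2\beta)$, we have $\beta/\rho\le\Lambda\le2\beta^2/\rho$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only, and $(c)_j=c(c-1)\cdots(c-j+1)$.

**Continuous Time.** We make draws at the rings of a simulated rate-one Poisson clock. The occurrences of different symbols then form independent Poisson processes of rates $p_x$. By optional stopping, expected duration equals expected cost. The counts $N=(N_x)$ in a window of length $t$ are independent Poisson variables with means $\lambda_x=tp_x$. Shifting the summation index gives, for every $F\ge0$,

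$$\mathbb E\big[(N_x)_jF(N-je_x)\big]=\lambda_x^j\,\mathbb EF(N),\tag{1}$$

where $e_x$ is a unit vector.

### 2.2 Exact Sampling via Corrected Batches

Selecting $x$ in proportion to $(N_x)_n$ is biased because the normalizer is random. By (1), the bias disappears if the normalizer is evaluated after the selected occurrences are removed. This handles integer exponents.

To reach $\beta$, we combine the exponents $n$ and $n-1$ using two tests. Suppose $\theta>0$. Let $G$ be a fresh waiting time for a symbol of probability $p$, let $U$ be uniform on $(0,1)$, and fix a scale $s>0$. The *short test* passes if $G>sU^{1/\theta}$. The *long test* passes if $s<G\le sU^{-1/(1-\theta)}$. Their success probabilities are

$$a_s(p)=s^{-\theta}\!\int_0^s\theta u^{\theta-1}e^{-pu}\,du,\qquad b_s(p)=\int_s^\infty(s/u)^{1-\theta}pe^{-pu}\,du.$$

With $\gamma=\Gamma(1+\theta)\in[1/2,1]$, the Gamma integral gives

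$$s^\theta p^na_s(p)+\theta s^{\theta-1}p^{n-1}b_s(p)=\gamma p^\beta.\tag{2}$$

If $\theta=0$, the short test always passes and the long test is not used, so (2) still holds. A short test lasts at most $s$. The duration $V$ of a long test satisfies

$$\Pr(V>u)=\min\{1,(s/u)^{1-\theta}\}e^{-pu},\qquad \mathbb EV\le\min\{1/p,\ \Gamma(\theta)s^{1-\theta}p^{-\theta}\}.\tag{3}$$

The factor $\Gamma(\theta)$ diverges as $\beta$ increases to an integer. The next lemma removes it by predicting from short observations whether a long wait is worthwhile.

**Lemma 1.** *Let $0<\theta<1$, $s>0$ and $c_0=1/160$. Suppose a repeatable trial of duration $t$ reports $x$ with probability $\nu_x\le tp_x$, and otherwise reports nothing. There is a continuation, run only after a report, such that trial and continuation together return $x$ with probability exactly $c_0\nu_xb_s(p_x)$, in expected duration*

$$\lesssim t+s^{1-\theta}\sum_x\nu_xp_x^{-\theta}.$$

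*The continuation may rerun the trial. It stops almost surely and needs no knowledge of $P$ or $\nu$.*

Appendix A.1 contains the proof. In the algorithm below, $c_1>0$ is an absolute constant fixed in Appendix A.2, and all windows are fresh.

**Algorithm 1.** Run the following round for $t=(1+c_1)^i$, $i=0,1,\dots$, until a symbol is returned.

1. Set $Q=1$. If $\theta>0$, then with probability $1/2$ instead set $Q=\exp(12n^2/\max(L,1))$, where $L$ is the largest count in a window of length $t$.
2. Read pilot counts $M_x$ from a window of length $t$, and set
$$(s_x,A_x,B_x)=\begin{cases}(t/M_x,\ M_x^{-\theta},\ \theta M_x^{1-\theta}),&M_x\ge1,\\ (tQ,\ Q^{1+\theta},\ \theta Q^{\theta-1}/c_0),&M_x=0.\end{cases}$$
For an integer $j\ge0$ and a count vector $c$, define
$$W_x(j)=A_x(j)_n+B_x(j)_{n-1},\quad S(c)=\sum_xW_x(c_x),\quad S^+(c)=\max_yS(c+ne_y).$$
3. Read counts $N$ from a window of length $t$. Select at most one pair, giving $(x,n)$ and $(x,n-1)$ the respective probabilities
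$$\frac{A_x(N_x)_n}{S^+(N-ne_x)},\qquad\frac{B_x(N_x)_{n-1}}{S^+(N-(n-1)e_x)}.$$
4. If $(x,n)$ is selected and $M_x=0$, end the round with probability $1-1/Q$. If $(x,n)$ is selected and the round has not ended, return $x$ if it passes a short test at scale $s_x$.
5. If $(x,n-1)$ is selected and $M_x\ge1$, return $x$ if it passes a long test at scale $s_x$. If it is selected and $M_x=0$, apply Lemma 1 with $s=tQ$. The trial is Step 3 with $Q,M$ frozen, and it reports only selections of this last kind.

A fraction with zero numerator is read as zero. Every other denominator in Step 3 is at least $S(N)$, so the probabilities sum to at most one. The maximum defining $S^+$ is over finitely many values, since all unobserved symbols give the same one.

### 2.3 Expected Sampling Cost

**Theorem 1.** *Algorithm 1 is an exact $1$-sampler. For every $\beta>1$ and every $P$,*

$$\mathbb E[N_{\rm total}]\lesssim\Lambda+\theta\mu=\frac{\beta}{\|P\|_\beta\,\delta}+(\lceil\beta\rceil-\beta)\frac{Z_{\beta-1}}{Z_\beta}.$$

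**Theorem 2.** *Every exact $m$-sampler satisfies the following on every $P$.*

1. *$\mathbb E[N_{\rm total}]\ge m\Lambda/100$.*
2. *If $p_x<1$ and $x$ occurs exactly once in a possible output tuple $\mathbf x$, then $\mathbb E[N_{\rm total}\mid\mathbf x]\ge\theta/p_x$.*

*In particular, every exact $1$-sampler has $\mathbb E[N_{\rm total}]\ge(\Lambda+\theta\mu)/200$.*

The proofs are in Appendices A.2 and A.3. The lower bound applies even to an exact sampler tuned to the given $P$. It also shows that the two sides of an integer behave differently. On a fixed finite support, the waiting term $\theta\mu$ vanishes as $\beta$ increases to an integer, and returns at full size just above it.

## 3 Likelihood-Free Sampling of Many Outputs

### 3.1 Exact Sampling via Shared Waiting

A long test watches only one symbol, so tests of different symbols can use the same draws. We therefore move the long tests before the selection step and run them together for many rounds.

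**Algorithm 2.** If $\theta=0$, run Algorithm 1 $m$ times. Otherwise let $R=\lceil16(m+\beta)/c_1\rceil$. Stage $i=0,1,\dots$ runs $R$ independent copies of the round below with $t=2^i$. Stop at the first stage with at least $m$ successful rounds, and output the symbols from its first $m$ successes, ordered by round index.

1. Read counts $M$ and $N$ from two windows of length $t$. Put $s_x=t/\max(1,M_x)$, $A_x=(s_x/t)^\theta$ and $B_x=\theta(s_x/t)^{\theta-1}$.
2. For each $x$ with $N_x\ge n-1$, run two long tests at scale $s_x$, with outcomes $\xi_x,\xi'_x\in\{0,1\}$. Define
$$S(c,\xi)=\sum_x\big[A_x(c_x)_n+B_x\xi_x(c_x)_{n-1}\big],\qquad S^+(c,\xi)=\max_yS(c+ne_y,\xi^{y\leftarrow1}),$$
where the superscript overwrites one coordinate.
3. Select at most one pair, giving $(x,n)$ and $(x,n-1)$ the respective probabilities
$$\frac{A_x(N_x)_n}{S^+(N-ne_x,\xi)},\qquad\frac{B_x\xi_x(N_x)_{n-1}}{S^+(N-(n-1)e_x,\xi^{x\leftarrow\xi'_x})}.$$
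In the first case, the round returns $x$ if it passes a short test at scale $s_x$. In the second case, it returns $x$ at once.

All long tests of a stage run in one common period. Tests of the same symbol run consecutively, and different symbols run concurrently. The outcomes are independent because different symbols have independent Poisson processes.

### 3.2 Amortized Sampling Cost

**Theorem 3.** *Algorithm 2 is an exact $m$-sampler.*

1. *For every $\beta>1$ and every $P$ with $\mu<\infty$,*
$$\limsup_{m\to\infty}\ \mathbb E[N_{\rm total}]/m\lesssim\Lambda.$$
2. *Fix a non-integer $\beta>1$. On $k\ge2$ symbols and for every $m\ge1$, the least worst-case expected cost of an exact $m$-sampler is*
$$\Theta_\beta\big(mk^{1-1/\beta}+km^{1/\beta}\big),$$
*and Algorithm 2 attains this order.*

Appendix A.4 contains the proof. By Theorem 2, part 1 is optimal up to an absolute constant. Its hypothesis is necessary, since $\mu=\infty$ makes even one output infinitely expensive in expectation. Part 2 shows that the worst-case cost per output reaches the collision scale $k^{1-1/\beta}$ when $m$ reaches order $k^{1/(\beta-1)}$.

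## 4 Related Work

**Temperature Sampling.** The closest works are Shao et al. (2025) and Yan et al. (2026). Our selection step corrects the biased batch rule of the former. The latter use coupling from the past. For integer exponents they also show that an output must have been seen $\beta$ times, and we reuse that argument in Theorem 2(2). Aggarwal et al. (2015) generate many approximate samples at $\beta=2$.

**Bernoulli Factory.** Our tests are continuous-time relatives of the power factory of Mendo (2019). Lemma 1 uses subtraction by doubling (Nacu and Peres, 2005), the linear factory of Huber (2016), and the Bernoulli race of Dughmi et al. (2017).

**Functional Estimation.** Falling factorials are the standard unbiased estimators of power sums (Acharya et al., 2017). Using Chebyshev polynomials to reason about unseen symbols is an idea of Wu and Yang (2019). Here it determines only how long to wait, so it introduces no error in the output law.

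## 5 Conclusion and Future Work

Up to absolute constants, exact temperature sampling costs $\Lambda+\theta\mu$ calls for one output. When this is finite, it costs $\Lambda$ per output in the long run. Two questions remain:

- **Constants.** The constants in our upper bounds are very large. Practical versions would need tuning and experiments.
- **Finitely Many Outputs.** For general finite $m$ and non-integer $\beta$, we determine the worst-case cost but not the cost on each individual input.

## A Proof

### A.1 Proof of Lemma 1

Put $H=s^{1-\theta}\sum_x\nu_xp_x^{-\theta}$ and $\theta_0=\min\{1/10,1/(4K)\}$, where $K$ is the absolute constant in Step 4. If $\theta\ge\theta_0$, run the long test with probability $c_0$. By (3), the expected duration is at most $t+H/\theta_0$. From now on assume $\theta<\theta_0$.

**Step 1 (Reduction to Dyadic Levels).** Extend the trial by keeping a reported symbol only if it does not occur during the next $s/2$ time units. We stop watching as soon as it occurs. Since $\min(s,1/p)\le s^{1-\theta}p^{-\theta}$, the extended trial has expected duration $t'\le t+H$.

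It succeeds with probability $v=\sum_x\nu_xe^{-p_xs/2}$, which we may assume is positive. Repeating it until success samples $\pi_x=\nu_xe^{-p_xs/2}/v$ in expected time $\tau=t'/v<\infty$. Moreover,

$$\pi_x\le\tau p_x,\qquad s\le2\tau.$$

Write $\langle f\rangle=\sum_x\pi_xf(p_x)$. We construct a subroutine that returns $x$ with probability $c_0\pi_xe^{p_xs/2}b_s(p_x)$ in expected time

$$\lesssim\tau+s^{1-\theta}\langle p^{-\theta}\rangle.\tag{4}$$

If the first extended trial succeeds, we discard its symbol and call this subroutine. Multiplying the output probability and (4) by $v$ then proves the lemma.

For $\ell\ge0$ let $D_\ell=2^{\ell-1}s$. Then

$$e^{ps/2}b_s(p)=\int_{s/2}^\infty\Big(\frac{s}{u+s/2}\Big)^{1-\theta}pe^{-pu}\,du=2\sum_{\ell\ge0}2^{-\ell(1-\theta)}f_\ell(p).$$

Here $f_\ell(p)=\mathbb E\,\omega_\ell(G)$ for a known function $0\le\omega_\ell\le1$ that vanishes outside $(D_\ell,2D_\ell)$. Choose level $\ell$ with probability $2^{-\ell(1-\theta)}/4$, and fail with the remaining probability. It remains to return $x$ at level $\ell$ with probability $\pi_xf_\ell(p_x)/20$. Fix a level and drop its index.

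**Step 2 (Concurrent Probes).** A *probe* with limits $h_1,\dots,h_d$ consists of $x\sim\pi$ and the values $\min(G_i,h_i)$ for independent waiting times $G_i$ of $x$. Its length is $u=\sum_ih_i$.

To generate a block of $F$ independent probes, draw the $F$ symbols and then watch distinct symbols concurrently. The first probe of every symbol finishes within time $u$. The expected number of further probes of $x$ is at most $F^2\pi_x^2$, and each takes expected time at most $d/p_x$. Since $\sum_x\pi_x^2/p_x\le\tau$, a block takes expected time at most $u+2dF^2\tau$.

A computation that uses at most $F$ probes on average needs at most two blocks on average. By Wald's identity, its expected duration is at most

$$2u+4dF^2\tau.\tag{5}$$

Now let $Y$ be a statistic of a probe, with known bounds $|Y|\le\bar Y$ and $\mathbb EY\ge\varepsilon$, where $0<\varepsilon<\bar Y$. One probe gives a coin of bias $(1-\mathbb EY/\bar Y)/2$. Theorem 1 of Huber (2016) converts a coin of bias $a\le(1-\eta)/2$ into one of bias $2a$ using at most $19/\eta$ expected tosses. Doubling and complementing therefore gives a coin of bias $\mathbb EY/\bar Y$.

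To *race* two such statistics, repeatedly toss one of their coins, chosen uniformly, until a head appears. Each wins with probability proportional to its mean. A race uses at most $38\bar Y^2/\varepsilon^2$ probes on average.

**Step 3 (Polynomial Majorants).** Fix an integer $J\ge2$, let $\mathsf T_J$ be the Chebyshev polynomial, and set

$$\Psi(z)=(1-z)J^2z\left(\frac{1-\mathsf T_J(1-2z)/\mathsf T_J(1+2/J^2)}{1+J^2z}\right)^2,\qquad\psi(z)=\frac{(1-z)J^2z}{(1+J^2z)^2}.$$

The inner numerator vanishes at $z=-1/J^2$, so $\Psi$ is a polynomial of degree $2J$. Convexity and $\mathsf T_J'(1)=J^2$ give $\mathsf T_J(1+2/J^2)\ge3$. Hence $\frac49\psi\le\Psi\le\frac{16}9\psi\le1$ on $[0,1]$.

The Chebyshev coefficients of $\Psi$ are therefore at most $2$ in absolute value. By the three-term recurrence, the monomial coefficients of $\mathsf T_i(1-2z)$ have absolute sum at most $7^i$. So those of $\Psi$ have absolute sum at most $3\cdot7^{2J}$.

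Put

$$y=pD,\quad z_1=1-e^{-y/J^{5/2}},\quad z_2=1-e^{-y/J^2},\quad\varphi_1=\sqrt J\,\Psi(z_1),\quad\varphi_2=\Psi(z_2).$$

We claim that

$$f/5\le\varphi_2\le\min\{4\varphi_1,\,1-z_1\},\qquad\max\{\varphi_2,\varphi_1/J\}\le2\min(y,1/y).\tag{6}$$

For the first inequality, write $w=J^2z_2$ and use $(1+w)^2e^{-3w/4}\le2.1$:

$$f\le e^{-y}(1-e^{-y})\le w(1-z_2)^{J^2}\le(1-z_2)we^{-3w/4}\le2.1\,\psi(z_2)\le5\varphi_2.$$

For the second, $z_1\le z_2\le\sqrt Jz_1$ gives $\psi(z_2)\le\sqrt J\psi(z_1)$ and $\psi(z_2)\le(1-z_1)/4$. For the last, if $z=1-e^{-a/J^2}$ then

$$\psi(z)\le\min\{J^2z,(1-z)/(J^2z)\}\le\min(a,1/a).$$

Apply this with $a=y$ and $a=y/\sqrt J$.

**Step 4 (Four Successive Decisions).** Let $\varepsilon=2^{-J}$ and

$$g_0=\langle1-z_1\rangle+2\varepsilon,\quad g_1=4\langle\varphi_1\rangle+2\varepsilon,\quad g_2=\langle\varphi_2\rangle+\varepsilon,\quad g_3=\langle f\rangle/5.$$

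By (6), each of $g_0$, $g_1$, $g_2$, $g_0-g_2$, $g_1-g_2$ and $g_2-g_3$ is at least $\varepsilon$.

The monomial $(1-e^{-ph})^j$ is the probability that $j$ waiting times are all below $h$. So each of these quantities is the mean of a statistic bounded by $\bar Y=2^{O(J)}$, on a probe with at most $4J+1$ limits. Length $2DJ^{-3/2}$ suffices for $g_0$ and $g_1$. Length $4D/J$ also covers $g_2$, and length $4D$ covers all four.

Proceed as follows, failing whenever we do not continue.

1. Continue with probability $g_0/2$, using at most one probe with the single limit $DJ^{-5/2}$.
2. Race $g_1$ against $g_0$, and continue if $g_1$ wins.
3. Choose $i\in\{0,1\}$ uniformly. Race $g_2$ against $g_i-g_2$, and continue if $g_2$ wins.
4. Race $g_3$ against $g_2-g_3$. Toss the $g_3$-coin directly, by taking one probe and declaring heads with probability $\omega(G)/(5\bar Y)$. If this coin wins, return that probe's symbol.

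The direct toss needs no lower bound on $g_3$. The last decision is reached with probability

$$\frac{g_0}2\cdot\frac{g_1}{g_0+g_1}\cdot\frac12\Big(\frac{g_2}{g_0}+\frac{g_2}{g_1}\Big)=\frac{g_2}4.$$

It then returns $x$ with probability $\pi_xf(p_x)/(5g_2)$. The product is $\pi_xf(p_x)/20$, as required.

The three races are reached with probabilities at most $g_0$, $g_1$ and $g_2$. By (5), there is an absolute constant $K\ge1$ such that the expected duration is

$$\lesssim2^{KJ}\tau+\langle\min(DJ^{-5/2},1/p)\rangle+D\big(g_0J^{-3/2}+g_1/J+g_2\big).$$

Use (6), the inequality $e^{-a}\le\min(1,1/a)\le a^{-\theta}$ at $a=yJ^{-5/2}$, and $\theta\le1/10$. The bound becomes

$$\lesssim2^{KJ}\tau+2^{-J}D+D\big\langle J^{-5/4}y^{-\theta}+\min(y,1/y)\big\rangle.\tag{7}$$

**Step 5 (Summing over Levels).** Take $J_\ell=2+\lfloor\ell/(2K)\rfloor$ and sum (7) with weights $2^{-\ell(1-\theta)}$. The first term contributes $\lesssim\tau$. The second contributes $\lesssim s\le2\tau$, because $\theta\le1/(4K)$. With $y_\ell=pD_\ell$, the third contributes

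$$\lesssim s^{1-\theta}\Big\langle p^{-\theta}\sum_\ell\big[J_\ell^{-5/4}+y_\ell^\theta\min(y_\ell,1/y_\ell)\big]\Big\rangle\lesssim s^{1-\theta}\langle p^{-\theta}\rangle,$$

since $y_\ell$ doubles at each level. This proves (4). ∎

### A.2 Proof of Theorem 1

Consider a round with parameter $t$, and put $r=t\rho$.

**Step 1 (Output Law).** Condition on $Q$ and $M$, and let $\kappa=\mathbb E[1/S^+(N)\mid Q,M]$. By (1), the pairs $(x,n)$ and $(x,n-1)$ are selected with probabilities $\kappa A_x\lambda_x^n$ and $\kappa B_x\lambda_x^{n-1}$. A selected symbol must appear in the window, so the hypothesis $\nu_x\le tp_x$ of Lemma 1 holds. By that lemma and (2), the round returns $x$ with probability

$$\kappa\big[(s_x/t)^\theta\lambda_x^na_{s_x}(p_x)+\theta(s_x/t)^{\theta-1}\lambda_x^{n-1}b_{s_x}(p_x)\big]=\kappa\gamma\lambda_x^\beta=\sigma q_x,$$

where $\sigma=\kappa\gamma r^\beta\le1$. A successful round therefore has output law $q$.

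**Step 2 (Cost of a Round).** The windows and the short test take expected time at most $4t$.

By (3), direct long tests take conditional expected time at most $\sigma\sum_{x:M_x\ge1}q_x/p_x$. Its expectation is at most $t$, because $\Pr(M_x\ge1)\le tp_x$.

Lemma 1 contributes $\lesssim t+\kappa\theta t^\beta Z_{\beta-1}\lesssim t+\sigma\theta\mu$. The expected duration of the round is therefore

$$\lesssim t+\theta\mu\,\mathbb E\sigma.\tag{8}$$

**Step 3 (Bounding the Normalizer).** We show in this step and the next that there are absolute constants $C_1,c_1>0$ with

$$\mathbb E\sigma\ge c_1\quad\text{whenever }t\ge\max(C_1\Lambda,\theta\mu).\tag{9}$$

Here $r\ge r_0:=C_1\beta/\delta$, and $r_0\le2C_1n^2$. Since $\beta>n-1\ge n/2$ and $n^{2/n}\le2.1$, a large enough $C_1$ gives

$$r\ge r^{\beta/n}\ge r_0^{1-1/n}\ge\frac{r_0}{3\sqrt{C_1}}\ge\frac{800n}\delta.\tag{10}$$

Let $I=\mathcal X$ if $q_*\le1/2$, and $I=\mathcal X\setminus\{*\}$ otherwise. In both cases $\sum_Iq_x^2\le(1-\delta)^\beta$. With $\bar r=r(1-\delta/2)$, it follows that $\sum_I\lambda_x^{2\beta}\le\bar r^{2\beta}$, and hence $\sum_I\lambda_x^{2n}\le\bar r^{2n}$. Define

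$$\Sigma=\sum_{x\in I}W_x(N_x)+\max_{x\in I}W_x(N_x+n).$$

*The maximum.* We have $A_x\le2Q^2(1+M_x)^{-\theta}$. Since $\mathbb E[1/((M_x+1)(M_x+2))]\le\lambda_x^{-2}$, Jensen's inequality gives $\mathbb E(1+M_x)^{-2\theta}\le2\lambda_x^{-2\theta}$. Also,

$$Y:=\max_I\frac{N_x+n}{(1+M_x)^{\theta/n}}\le3n+\Big(\sum_I\frac{(N_x)_{2n}}{(1+M_x)^{2\theta}}\Big)^{1/(2n)}.$$

Thus $\|Y\|_{L^{2n}}\le3n+2^{1/(2n)}\bar r^{\beta/n}$, and (10) yields

$$\mathbb EY^n\le\sqrt2\,\bar r^\beta\exp(3n^2\bar r^{-\beta/n})\le\sqrt2\,r^\beta e^{-\beta\delta/4}.$$

The same argument without the weights gives $\|\max_I(N_x+n)\|_{L^{2n}}\le3n+\bar r$, so $\mathbb E\max_I(N_x+n)^\beta\le r^\beta e^{-\beta\delta/4}$. This also holds with $M$ in place of $N$. It controls the remaining part of the maximum, because

$$B_x(N_x+n)^{n-1}\lesssim(M_x+n)^\beta+(N_x+n)^\beta.$$

*The sum.* Jensen's inequality gives $\mathbb E[A_x\mid Q]\lesssim Q^2\lambda_x^{-\theta}$ and $\mathbb E[B_x\mid Q]\le\lambda_x^{1-\theta}+\theta Q^{\theta-1}/c_0$. Moreover,

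$$Q^{\theta-1}\lambda_x^{n-1}=\lambda_x^\beta(Q\lambda_x)^{\theta-1}\le\lambda_x^\beta+\lambda_x^{\beta-1}/Q.$$

Combining these estimates,

$$\mathbb E[\Sigma\mid Q]\lesssim r^\beta\Big(Q^2q(I)+Q^2e^{-\beta\delta/4}+\frac{\theta\mu}{tQ}\Big).\tag{11}$$

**Step 4 (Success Probability).**

*Case 1: $q_*\le1/2$.* Here $S^+(N)\le\Sigma$. With probability at least $1/2$ we have $Q=1$, so (11) and Jensen's inequality prove (9).

*Case 2: $q_*>1/2$.* Here $S^+(N)\le W_*(N_*+n)+\Sigma$ and $q(I)\le e^{-\beta\delta}$. Write $\lambda=\lambda_*$ and $h=n^2/\lambda$. Then $r^\beta\le2\lambda^\beta$, so (10) gives $\lambda\ge400n$ and $50h\le\beta\delta/4$. By (11),

$$\bar\Sigma:=\mathbb E[\Sigma\mid Q]\lesssim\lambda^\beta e^{-2h}\tag{12}$$

in each of two situations:

- $e^{2h}\le Q\le e^{24h}$;
- $Q=1$ and the last term of (11) is absent.

The second situation covers $\theta=0$. For $\theta>0$, the first occurs when $Q$ is computed from a value $L\in[\lambda/2,6\lambda]$. Chebyshev's inequality gives $\Pr(L<\lambda/2)\le4/\lambda$. As in Step 3, $\|L\|_{L^{2n}}\le2n+r\le3\lambda$, so $\Pr(L>6\lambda)\le1/16$. Thus (12) holds with probability at least $1/4$.

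Fix such a $Q$. Given $Q$, the variable $\Sigma$ is independent of $(M_*,N_*)$. Jensen's inequality and (1) give

$$r^\beta\,\mathbb E[\kappa\mid Q]\ge\mathbb E\frac{\lambda^\beta}{W_*(N_*+n)+\bar\Sigma}=\mathbb E\frac{\lambda^{-\theta}(N_*)_n}{W_*(N_*)+\bar\Sigma}.$$

A Poisson variable of mean $\lambda$ has median at least $\lambda-\log2$ (Choi, 1994). So with probability at least $1/4$, both $N_*\ge\lambda-1$ and $\lambda/2\le M_*\le2\lambda$. On that event,

$$W_*(N_*)=M_*^{-\theta}(N_*)_n\Big(1+\frac{\theta M_*}{N_*-n+1}\Big)\le10\lambda^{-\theta}(N_*)_n,$$

$$\lambda^{-\theta}(N_*)_n\ge\lambda^{-\theta}(\lambda-n)^n\ge\lambda^\beta e^{-2h}\gtrsim\bar\Sigma.$$

This proves (9).

If $\mu=\infty$, use instead $\sum_xQ^{\theta-1}\lambda_x^{n-1}\le t^{n-1}$ in Step 3. This is at most $r^\beta e^{-\beta\delta}$ for large $t$, because $n-1<\beta$. The last term of (11) can then be dropped, so $\mathbb E\sigma\ge c_1$ for all large $t$. The algorithm therefore stops almost surely on every input, and it is exact by Step 1.

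**Step 5 (Total Cost).** Let $u_i$ be the probability of reaching round $i$. Then $\sum_iu_i\,\mathbb E\sigma_i=1$. By (9) and $(1+c_1)(1-c_1)<1$, we also have $\sum_iu_i(1+c_1)^i\lesssim\Lambda+\theta\mu$. Summing (8) completes the proof. ∎

### A.3 Proof of Theorem 2

**Part 1 (Collision Term).** We may assume $\mathbb E[N_{\rm total}]<\infty$. Change the weight of one symbol $x$ from $p=p_x$ to $p'>0$, and renormalize. Call the result $P'$ and its target $q'$. Then

$$D_{KL}(P\|P')=p\log(p/p')+\log(1+p'-p)\le(p-p')^2/p'.$$

Wald's identity for the log-likelihood ratio, followed by data processing, gives

$$\mathbb E[N_{\rm total}]\,D_{KL}(P\|P')\ge mD_{KL}(q\|q').\tag{13}$$

Choose $x$, $p'$, a number $\eta\in[\delta,2\delta]$ and a set of symbols as follows.

| Case | $x$ | $\eta$ | $p'$ | Set |
|---|---|---|---|---|
| $\delta>1/2$ | any with $q_x\le1/2$ | $1$ | $\rho e^{2\eta}$ | $\mathcal X\setminus\{x\}$ |
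| $\delta\le1/2,\ q_*\le1/2$ | $*$ | $\delta$ | $\rho e^{2\eta}$ | $\mathcal X\setminus\{x\}$ |
| $\delta\le1/2,\ q_*>1/2$ | $*$ | $\delta$ | $\rho(1-\delta)e^{-2\eta}$ | $\{x\}$ |

In each case the set has $q$-probability at least $1/2$ and $q'$-probability at most $1/(1+e^{2\beta\eta})$. Since $\beta\eta\ge1/2$,

$$D_{KL}(q\|q')\ge\log\cosh(\beta\eta)\ge0.24\,\beta\eta.$$

In the first two cases $\rho(1-\eta)\le p\le\rho$, so $(p-p')^2/p'\le\rho(2\sinh\eta+\eta)^2\le12\rho\eta^2$. In the third case $p'<p\le\rho$, so

$$\frac{(p-p')^2}{p'}\le\frac{\rho(2\sinh\delta+\delta)^2}{1-\delta}\le24\rho\delta^2.$$

Substituting in (13) proves part 1.

**Part 2 (Waiting Term).** Let $H$ be the number of draws equal to $x$. Multiply the weight of $x$ by $u>0$ and renormalize. The sampler is exact on this input too. Summing likelihood ratios over the finite histories that output $\mathbf x$ gives

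$$\mathbb E\big[u^H(1+(u-1)p_x)^{-N_{\rm total}}\,\big|\,\mathbf x\big]=\frac{u^\beta}{(1+(u^\beta-1)q_x)^m}.$$

As $u\downarrow0$, the right side is $O(u^\beta)$, while the left side is at least $u^j\Pr(H=j\mid\mathbf x)$ for each $j$. Hence $H\ge n$ almost surely given $\mathbf x$.

For $u>1$, the right side is at most $u^\beta$. Jensen's inequality then gives

$$\mathbb E[N_{\rm total}\mid\mathbf x]\ge\frac{\theta\log u}{\log(1+(u-1)p_x)}.$$

Letting $u\downarrow1$ proves part 2.

For $m=1$, averaging over $x\sim q$ gives $\mathbb E[N_{\rm total}]\ge\theta\mu$ unless $P$ is a point mass. For a point mass, $\theta\mu\le1\le\Lambda$. Together with part 1, this proves the last assertion. ∎

### A.4 Proof of Theorem 3

The case $\theta=0$ follows from Theorem 1, so assume $\theta>0$.

**Step 1 (Exactness).** Imagine that $\xi_x$ and $\xi'_x$ are drawn for every symbol, independently of $N$ given $M$. Those with $N_x<n-1$ affect no selection probability. Each denominator is at least $S(N,\xi)$, so the selection is well defined.

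Given $M$, the vector $\xi^{x\leftarrow\xi'_x}$ has the law of $\xi$ and is independent of $\xi_x$. By (1) and (2), a round returns $x$ with probability

$$\gamma\lambda_x^\beta\,\mathbb E[1/S^+(N,\xi)\mid M].$$

Conditional on which rounds succeed, their outputs are therefore independent with law $q$.

Steps 3 and 4 of Appendix A.2 apply with $Q=1$. In the maximum and in $W_*$, bound $\xi_x$ by $1$. In the sum, (2) gives $\mathbb E[B_x\xi_x]\lambda_x^{n-1}\le\lambda_x^\beta$. Thus (11) holds without its last term, and a round succeeds with probability at least $c_1$ whenever $t\ge C_1\Lambda$.

Let $i_0$ be the first stage with $2^{i_0}\ge C_1\Lambda$. By the Chernoff bound, each stage from $i_0$ on fails with probability at most $e^{-2(m+\beta)}\le2^{-\beta-2}$. Hence, for every $m$,

$$\Pr(\text{stage }i_0+j\text{ is reached})\le2^{-(\beta+2)j}.\tag{14}$$

In particular, the algorithm stops almost surely.

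**Step 2 (Cost of a Stage).** Let $V_{j,x}$ be the time spent generating $\xi_x$ in round $j$, and let $V_x=\sum_{j\le R}V_{j,x}$. For each $x$, the summands are independent and identically distributed. The stage takes expected time at most

$$3Rt+2\,\mathbb E\max_xV_x.$$

A test of $x$ is needed with probability at most $\min(\lambda_x,\lambda_x^{n-1})$, and $s_x\le t$. Integrating (3) gives

$$\mathbb EV_{j,x}\le t,\qquad\mathbb EV_{j,x}\le\Gamma(\theta)\,t\lambda_x^{\beta-1},\qquad\mathbb EV_{j,x}^\beta\le\beta\,\Gamma(n-1)\,t^\beta.\tag{15}$$

**Step 3 (Amortized Cost).** By the first bound in (15),

$$\frac1R\,\mathbb E\max_xV_x\le t+\sum_x\frac{\mathbb E|V_x-\mathbb EV_x|}R.$$

For fixed $t$ and $x$, the summand tends to zero as $m\to\infty$, by the law of large numbers in $L^1$. It is also at most $2\Gamma(\theta)t^\beta p_x^{\beta-1}$. If $\mu<\infty$, this bound is summable over all symbols and stages against the weights (14). Dominated convergence and $R/m\to16/c_1$ give

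$$\limsup_{m\to\infty}\mathbb E[N_{\rm total}]/m\lesssim2^{i_0}\lesssim\Lambda.$$

**Step 4 (Worst-Case Upper Bound).** Let $|\mathcal X|=k$ and $z=t(R+(Rk)^{1/\beta})$. By (15), the terms $V_{j,x}$ that exceed $z$ have expected total at most

$$Rk\,\beta\,\Gamma(n-1)\,t^\beta z^{1-\beta}=O_\beta(z).$$

Let $\tilde V_x$ be the sum of the remaining terms for $x$. Its mean is at most $Rt\le z$, and its variance is at most $z\,\mathbb EV_x\le\Gamma(\theta)z^2\lambda_x^{\beta-1}$. For $y\ge\beta/(\beta-1)$, Bennett's inequality and monotonicity of $\ell_p$ norms give

$$\Pr\Big(\max_x\tilde V_x>(1+y)z\Big)\le\sum_x\Big(\frac{e\,\Gamma(\theta)\lambda_x^{\beta-1}}y\Big)^y\le\Big(\frac{e\,\Gamma(\theta)r^{\beta-1}}y\Big)^y,$$

where $r=t\rho$. This is at most $e^{-y}$ once also $y\ge e^2\Gamma(\theta)r^{\beta-1}$. The stage therefore costs $O_\beta((1+r^{\beta-1})z)$.

Up to stage $i_0$ we have $r\le4C_1\beta^2$. After that, the bound grows by at most $2^\beta$ per stage. Summing with (14), and using $1/\rho\le k^{1-1/\beta}$,

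$$\mathbb E[N_{\rm total}]=O_\beta\Big(\frac{m+(mk)^{1/\beta}}\rho\Big)=O_\beta\big(mk^{1-1/\beta}+km^{1/\beta}\big).$$

**Step 5 (Worst-Case Lower Bound).** On the uniform input, Theorem 2(1) gives a cost of at least $mk^{1-1/\beta}/100$.

Next let $j=\lfloor k/2\rfloor$. Take $j$ heavy symbols of mass $a$ and $j$ light symbols of mass $am^{-1/\beta}$, where $a\le1/j$ normalizes the distribution. The light symbols have total $q$-mass $1/(m+1)$. Exactly one of the $m$ outputs is light with probability $(m/(m+1))^m\ge1/e$. Theorem 2(2) then gives

$$\mathbb E[N_{\rm total}]\ge\theta\lfloor k/2\rfloor m^{1/\beta}/e.$$

The larger of these two lower bounds is at least half their sum, which matches Step 4. ∎
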